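# A cube-root lower bound for randomized Newton methods for the monotone LCP over second-order cones, sharp for ball constraints at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Iteration bounds for the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones grow with the rank $r$ and do not depend on the dimension. We study how much of this growth is unavoidable for methods that access the linear transformation only through exact solutions of Newton systems, without its adjoint. In each round a method chooses any block-diagonal scaling and $\ell$ right-hand sides. Randomization and all other computation are free. Over products of second-order cones of dimension $(r\ell)^{O(1)}$, we prove that $\Omega(r^{1/3}/\log(r\ell))$ rounds are necessary, already for $\kappa=0$ and fixed accuracy. The hard instances are well-scaled monotone problems with ball constraints. For this class we give a deterministic method that uses $r^{1/3}(\varepsilon^{-1}\log r)^{O(1)}$ Newton systems, so its exponent at fixed accuracy is exactly $1/3$. The construction also gives a polynomial lower bound for randomized methods over the nonnegative orthant.

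**KEYWORDS** Interior-point method; linear complementarity problem; second-order cone; $P_*(\kappa)$-property; oracle complexity

## 1. Introduction

Since Karmarkar's work [1], interior-point methods (IPMs) have been compared by the number of Newton systems they solve. Kojima et al. [2] extended them to $P_*(\kappa)$ linear complementarity problems (LCPs). Luo and Xiu [3] introduced the Cartesian $P_*(\kappa)$-LCP over symmetric cones (SCLCP), where the search directions of Schmieta and Alizadeh [4] are available.

Feasible short-step methods for this problem take $O((1+\kappa)\sqrt r\log(r/\varepsilon))$ iterations [5]. Sayadi Shahraki, Mansouri and Zangiabadi [6] reported the bound $O(\sqrt{\operatorname{cond}(G)}(1+\kappa)^2r\log\varepsilon^{-1})$ for an infeasible method in a wide neighbourhood. Each of its iterations chooses one scaling, solves for several right-hand sides and combines the directions. For the orthant, Ma, Végh and Vladu [7] recently obtained a square-root dependence on $\kappa$. This raises the question of whether better scalings, more directions or randomization could remove the polynomial dependence on $r$.

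The lower bounds of Todd and Ye [8], Deza et al. [9] and Allamigeon et al. [10] do not answer it, because they concern methods that follow a prescribed path. Reweighting the barrier [11] or using the structure of the matrix [12] can reduce the number of solves. Information-based lower bounds are known for local oracles [13,16,17] and for matrix-vector products [14,15]. A Newton solve, however, is global and can carry information along an entire chain of hidden variables.

In this paper we prove that the polynomial dependence on $r$ cannot be removed, in the model of Section 2.2.

- Over products of second-order cones of dimension $(r\ell)^{O(1)}$, every randomized method with $\ell$ right-hand sides per round needs $\Omega(r^{1/3}/\log(r\ell))$ rounds. No assumption is made on its neighbourhood, barrier or step sizes.
- The hard instances are the monotone *ball problems* of Definition 2.1. For this class and fixed accuracy, a deterministic method attains the bound up to logarithmic factors.
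- For the monotone LCP of order $n$, randomized methods need $n^{\Omega(1)}$ rounds.

We know of no earlier polynomial lower bound for randomized methods with exact Newton solves over second-order cones or the orthant.

The hard solution passes through a chain of layers. In each layer, half of its energy lies in a few hidden cones where the constraint is active, and half is spread over the others. A scaling chosen without knowing these cones loses a constant factor of the signal per layer, and random noise conceals what is left.

Hidden chains were used by Nemirovski [13], and likelihood ratios for adaptive queries to a matrix with a planted rank-one term by Simchowitz et al. [14]. Our upper bound follows the acceleration principle of Carmon et al. [16]. See [18] for the exponent $1/3$ in network flows and [17] for acceleration of monotone variational inequalities. The main contribution here is the lower bound.

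Section 2 defines the problems and the model. Section 3 describes the hard instances and the algorithm. Section 4 contains the analysis and the main theorems, and Section 5 discusses their scope.

## 2. Preliminaries

### 2.1. Second-order cones and ball problems

Let $\mathcal K$ be the product of $N$ copies of the cone $\{(\tau,v)\in\mathbb R\times\mathbb R^d:\tau\ge\|v\|\}$. Its rank is $r=2N$. We write $x=(x_0,\bar x)$, where $x_0\in\mathbb R^N$ and $\bar x=(\bar x_\nu)_{\nu\le N}$. The identity element is $e=(\mathbf 1,0)$. We use the Euclidean inner product, which is half the trace inner product. The SCLCP is

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad\langle x,s\rangle=0.$$

A pair satisfying the first two conditions is *feasible*. An *$\varepsilon$-solution* is a pair in $\mathcal K\times\mathcal K$ with $\langle x,s\rangle\le\varepsilon$ and $\|s-\mathcal Ax-q\|\le\varepsilon$.

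The transformation $\mathcal A$ is *monotone* if $\langle u,\mathcal Au\rangle\ge0$ for all $u$. It then has the Cartesian $P_*(\kappa)$-property for every $\kappa\ge0$.

**Definition 2.1:** A *ball problem* is an SCLCP with $\mathcal Ax=(0,\bar A\bar x)$ and $q=(\mathbf 1,\bar q)$ such that

1. $\bar A$ is monotone and invertible, with $\|\bar A\|,\|\bar A^{-1}\|\le r$;
2. some feasible pair $(x^\circ,s^\circ)$ has $\sum_\nu x^\circ_{0,\nu}\le1$ and $\|\bar s^\circ_\nu\|\le1/2$ for all $\nu$.

The pair $(x^\circ,s^\circ)$ is not part of the input. A ball problem is an affine variational inequality in $\bar s$ over a product of unit balls, so it has a solution. It satisfies the interior-point condition, since increasing $x_0^\circ$ leaves $s^\circ$ unchanged. Moreover,

$$\langle x,s^\circ\rangle\ge\tfrac12\textstyle\sum_\nu x_{0,\nu}\ge\tfrac13\|x\|\qquad(x\in\mathcal K).\tag{1}$$

### 2.2. Newton methods

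**Definition 2.2:** A *Newton method of width $\ell$* is given $\mathcal K$ and $q$. In each *round* it chooses linear operators $E,F$, block diagonal with respect to the cones, and at most $\ell$ pairs $(f,f')$. For each pair it receives the exact solution of

$$\mathcal A\Delta x-\Delta s=f,\qquad E\Delta x+F\Delta s=f',\tag{2}$$

or it is told that the system is singular. Its choices and output are arbitrary measurable functions of the input, the earlier answers and its own random variables.

The choice $E=I$, $F=0$ gives products with $\mathcal A$. In the notation of [6], a scaling element $u$ gives $E=L(\tilde s)Q(u)$ and $F=L(\tilde x)Q(u^{-1})$. One iteration of that method is two rounds, one for the two predictors and one for the corrector. Non-commutative scalings and smoothing Newton steps also have the form (2).

We write $\Pi_X$ for the orthogonal projection onto a subspace $X$, and $\Pi_X^\perp=I-\Pi_X$. A vector in the subscript stands for its span.

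## 3. Hard instances and algorithm

### 3.1. Hard instances

Let $w\ge256$ be a sufficiently large absolute integer, fixed in Lemma 4.5. For integers $T$, $\ell$ and $m\ge2w$, put

$$K=T\ell,\quad P=TKm,\quad d=P^{50},\quad M=md,\quad\sigma^2=\frac1{16M},\quad k=\lceil\log_2d\rceil.$$

There are $T$ *layers*, each a copy of $\mathbb R^M=(\mathbb R^d)^m$. Throughout, $o(1)$ refers to $T\to\infty$, uniformly in the other parameters.

Independently for each layer $t$, choose a uniformly random set $J_t$ of $w$ blocks. Define two matrices that are scalar on each block:

- $C_t$ equals $1/(2wd)$ on $J_t$ and $1/(2(m-w)d)$ elsewhere;
- $\Sigma_t$ equals $1$ on $J_t$ and $-1$ elsewhere.

Draw $y_t\sim N(0,C_t)$ and put $h_t=\Sigma_ty_t$.

The block values of $C_t\Sigma_t$ form the vector $\eta=\frac{m}{2wd(m-w)}(\mathbf 1_{J_t}-\frac wm\mathbf 1)$. The covariance of $\mathbf 1_{J_t}$ is at most $(w/m)I$. Hence

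$$\operatorname{tr}C_t=1,\qquad\frac I{2M}\preceq C_t\preceq\frac I{2d},\qquad\mathbb EC_t=\frac IM,\qquad\mathbb E\,\eta\eta^\top\preceq\frac I{wmd^2}.\tag{3}$$

Let the $W_t$ be independent $M\times M$ matrices with independent $N(0,\sigma^2)$ entries. Define

$$U_t=\frac{y_{t+1}h_t^\top}{\|y_{t+1}\|^2}+\Pi^\perp_{y_{t+1}}W_t\Pi^\perp_{h_t}\qquad(1\le t<T).\tag{4}$$

With $\gamma=1-1/(10T)$, define $S$ by $(Sa)_1=0$ and $(Sa)_{t+1}=\gamma U_ta_t$. Let $f^0=(y_1/\|y_1\|^2,0,\dots,0)$. For $\xi,\rho>0$, set

$$\bar A=\frac\xi\rho(I+S)^{-1}(I-S),\qquad\bar q=-\frac1\rho(I+S)^{-1}f^0.\tag{5}$$

In the variables $a=\xi\bar x+\rho\bar s$ and $b=\xi\bar x-\rho\bar s$, the equation $\bar s=\bar A\bar x+\bar q$ reads $b=Sa+f^0$. For second-order cones we take

$$N=Tm,\qquad m=10^8wT^2,\qquad\xi=2T\sqrt w,\qquad\rho=4/\sqrt m,\tag{6}$$

so that $\xi\rho=8\cdot10^{-4}$.

### 3.2. Algorithm

Consider any ball problem and $0<\varepsilon\le1/3$. Put $\varepsilon'=\varepsilon/40$ and $\mu=\varepsilon'/\log(8N/\varepsilon)$. Fix a smooth nondecreasing function $\chi$ that equals $u$ on $[0,1]$ and is constant on $[2,\infty)$. For $p\in\mathbb R^{Nd}$, define

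$$\psi(u)=\exp\frac{\chi(u)-1+\varepsilon'}\mu,\qquad\Gamma(p)_\nu=\psi(\|p_\nu\|^2)p_\nu,\qquad\Psi(p)=\bar A^{-1}(p+\bar q)+\Gamma(p).$$

The map $\Psi$ is strongly monotone with modulus $\exp(-1/\mu)$ and has Lipschitz constant $\exp(O(1/\mu))$. With $p$ we associate the pair

$$\bar x=\Gamma(p),\qquad x_{0,\nu}=\|\bar x_\nu\|,\qquad s=(\mathbf 1,-p).\tag{7}$$

For $c\ge0$, let $\mathcal R(c,z)$ be the zero of $p\mapsto\Psi(p)+c(p-z)$. Let $C$ be a sufficiently large absolute constant. All zeros below are computed to accuracy $\exp(-C/\mu)$ by Lemma 4.8.

> **Algorithm 1**
>
> 0. Set $\Theta=\lceil N^{1/3}\rceil$ and $\vartheta=\exp(C/\mu)$. Compute $z=\mathcal R(\vartheta,0)$ from the guess $0$.
> 1. If $\vartheta\le\exp(-C/\mu)$, project $z$ onto the product of unit balls and return its pair (7).
> 2. Set $z_{-1}=z_0=z$. For $0\le i\le\lceil3C\Theta/\mu\rceil$, compute the zero $z_{i+1}$ of $\Psi(p)+\frac\vartheta2p+\Theta\vartheta(p-z_i)$ from the guess $2z_i-z_{i-1}$.
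> 3. Let $z$ be the last point computed, halve $\vartheta$ and go to Step 1.

## 4. Complexity analysis

We first show that solving a hard instance requires finding $h_T$.

**Lemma 4.1:** *Under (6), with probability $1-o(1)$ the data (5) define a ball problem, and every $\frac13$-solution satisfies $\langle z,h_T\rangle>\frac12\|z\|$, where $z=(\xi\bar x+\rho\bar s)_T$.*

***Proof:*** By Chebyshev's inequality, with probability $1-o(1)$ we have $|\|y_t\|^2-1|\le1/P$ for all $t$, and all blocks of $y_t$ outside $J_t$ have squared norm at most $2/m$. We may also assume $\|W_t\|\le1$, since a standard Gaussian $M\times M$ matrix has norm above $4\sqrt M$ with probability at most $\exp(-2M)$ [20].

The matrix $U_t$ maps $h_t$ to $(\|y_t\|^2/\|y_{t+1}\|^2)y_{t+1}$ and maps $h_t^\perp$ into $y_{t+1}^\perp$. Thus $\gamma\|U_t\|\le1$. The $T$th power of $S$ vanishes, so $\|(I\pm S)^{-1}\|\le T$ and $\|\bar A^{\pm1}\|\le r$. For any $u$ and $a=\xi u+\rho\bar Au$,

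$$4\xi\rho\langle u,\bar Au\rangle=\|a\|^2-\|Sa\|^2\ge\|a_T\|^2.\tag{8}$$

In particular, $\bar A$ is monotone.

Put $c_t=\gamma^{t-1}/\|y_t\|^2\in[0.8,1.1]$. The vectors $b_t=c_ty_t$ and $a_t=c_th_t$ satisfy $b=Sa+f^0$. They correspond to $(\bar x^\circ,\bar s^\circ)=(c_ty_t/\xi,0)$ on $J_t$ and $(0,-c_ty_t/\rho)$ elsewhere. Taking $x^\circ_{0,\nu}=\|\bar x^\circ_\nu\|$ gives the pair required by Definition 2.1, with $\langle x^\circ,s^\circ\rangle\le1$ and $\|x^\circ\|\le\sqrt2$.

For a $\frac13$-solution, (1) gives

$$\langle x-x^\circ,\mathcal A(x-x^\circ)\rangle\le\tfrac13+1-\langle x,s^\circ\rangle+\tfrac13(\|x\|+\sqrt2)<2.$$

By (8), $\|z-c_Th_T\|\le\sqrt{8\xi\rho}+\rho/3<0.1$, which proves the claim. □

**Lemma 4.2:** *A round on the instance (5) can be simulated by at most $\ell$ sweeps*

$$b_1^j=0,\qquad a_t^j=G_tb_t^j+p_t^j,\qquad b_{t+1}^j=\gamma U_ta_t^j,\tag{9}$$

*where all $G_t$ and $p_t^j$ are fixed before the round and $G_t$ does not depend on $j$.*

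***Proof:*** Let $\mathcal A_0x=(0,\xi\bar x/\rho)$. Then $\mathcal A-\mathcal A_0$ is strictly lower triangular with respect to the layers. So (2) is singular exactly when the known matrix $E+F\mathcal A_0$ is singular.

Otherwise, put $u=\Delta x$, $a=\xi\bar u+\rho\bar A\bar u$ and $b=\xi\bar u-\rho\bar A\bar u=Sa$. Then

$$\mathcal Au=\mathcal A_0u-(0,b)/\rho,\qquad(E+F\mathcal A_0)u=f'+Ff+F(0,b)/\rho.$$

Hence $\Delta x$, $\Delta s$ and $a=2\xi\bar u-b$ are known affine functions of $b$. Their linear parts preserve the layers and depend only on $E,F$. □

We now fix a deterministic strategy that knows $y_1$ and performs $R$ rounds of sweeps, where $2kR\le T-1$. We call the $a_t^j$ its *inputs* to layer $t$. In a given round, let $X_t^-$ be the span of the inputs from earlier rounds, and let $X_t$ include the current inputs as well. Put $\omega_t=\|\Pi_{X_t}h_t\|$.

A referee who initially knows $(J_1,y_1)$ computes the answers using two operations.

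- A *probe* of layer $t$ reveals $U_tv$ for a unit vector $v$ orthogonal to the earlier probes of that layer.
- *Opening* layer $t$ reveals $J_{t+1}$, $y_{t+1}$ and all of $U_t$.

Divide $\{1,\dots,T-1\}$ into $R$ consecutive *windows* of length at least $2k$, one for each round. In a round the referee treats the layers in increasing order. Those in earlier windows are already open.

At a layer $t$ of the current window, $h_t$ is known. The referee probes a basis of $X_t\cap(X_t^-)^\perp\cap h_t^\perp$. It adds probes orthogonal to $X_t$ and $h_t$ until the layer has exactly $K$ probes, and then opens the layer. At a layer in a later window, it probes a basis of $X_t\cap(X_t^-)^\perp$.

Let $V_t$ be the final $M\times K$ matrix of probes, and put

$$B_t=U_tV_t,\qquad o_t=V_t^\top h_t,\qquad\lambda_t=M\|o_t\|^2.$$

By (4), $B_t^\top y_{t+1}=o_t$. Only probes from rounds before the opening of layer $t$ contribute to $o_t$.

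Let $\mathbb P$ be the law of the referee's complete record. We compare it with an *ideal law* $\mathbb P_0$, in which each probe returns an independent $N(0,\sigma^2I)$ vector. Under $\mathbb P_0$, opening layer $t$ has three steps:

1. Draw $J_{t+1}$ uniformly.
2. Draw $y_{t+1}$ from $N(0,C_{t+1})$ conditioned on $B_t^\top y_{t+1}=o_t$.
3. Draw $U_t$ from (4) conditioned on $U_tV_t=B_t$. In the degenerate case $h_t\in\operatorname{range}V_t$, take $U_t=B_tV_t^\top$.

Write $\varphi[\Lambda]$ for the density of $N(0,\Lambda)$. Its value at a matrix means the product of its values at the rows.

**Lemma 4.3:** *Let $\Omega_t=I-o_to_t^\top/\|h_t\|^2$. On the event that every $\Omega_t$ is nonsingular, $d\mathbb P/d\mathbb P_0=\prod_{t<T}Z_t$, where*

$$Z_t=\frac{\varphi[\sigma^2\Omega_t](B_t)}{\varphi[\sigma^2I](B_t)}\cdot\frac{\varphi[B_t^\top C_{t+1}B_t](o_t)}{\varphi[\sigma^2\|y_{t+1}\|^2\Omega_t](o_t)}.$$

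***Proof:*** Let $\delta(B^\top y-o)\,dy$ denote Lebesgue measure on $\{y:B^\top y=o\}$, divided by $\det(B^\top B)^{1/2}$. Use the same convention for a constraint on a column $b$. The coarea formula gives the exchange rule

$$\big[\delta(B^\top y-o)\,dy\big]\big[\delta(b^\top y-c)\,db\big]=db\,\big[\delta([B,b]^\top y-(o,c))\,dy\big].\tag{10}$$

Under $\mathbb P$, draw all the $(J_t,y_t)$ first. The matrices $U_t$ are then independent. For fixed $V_t$, the rows of $W_t\Pi_{h_t}^\perp V_t$ are independent with law $N(0,\sigma^2\Omega_t)$. By (4), $B_t$ has the law of this matrix conditioned on $B_t^\top y_{t+1}=o_t$, namely

$$\frac{\varphi[\sigma^2\Omega_t](B_t)}{\varphi[\sigma^2\|y_{t+1}\|^2\Omega_t](o_t)}\,\delta(B_t^\top y_{t+1}-o_t)\,dB_t.$$

Each probe is determined by the preceding record. The product of the successive conditional laws of the answers therefore has this form for adaptive probes too.

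Apply (10) and Tonelli's theorem once for each probe, in chronological order, holding the preceding record fixed. This moves the integration over each $y_{t+1}$ to the opening of layer $t$. With respect to the resulting measure, the factor of $\mathbb P_0$ for layer $t$ is

$$\frac{\varphi[\sigma^2I](B_t)\,\varphi[C_{t+1}](y_{t+1})}{\varphi[B_t^\top C_{t+1}B_t](o_t)}.$$

The factor $\varphi[C_{t+1}](y_{t+1})$, the law of $J_{t+1}$ and the conditional law of $U_t$ are common to both measures. Dividing gives the result. □

We now work under $\mathbb P_0$, where all the $B_t$ can be drawn in advance. An event is *negligible* if its probability is $O(1/P)$. Let $B_{t,\nu}$ consist of the rows of $B_t$ in block $\nu$. The matrix $B_{t,\nu}^\top B_{t,\nu}/(d\sigma^2)-I$ has expected squared Frobenius norm at most $2K^2/d$. Thus, outside a negligible event,

$$\big\|B_{t,\nu}^\top B_{t,\nu}/(d\sigma^2)-I\big\|\le P^2/\sqrt d\qquad\text{for all }t,\nu.\tag{11}$$

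We assume (11) from now on. Since $\operatorname{tr}C_{t+1}=1$, the same bound holds for $B_t^\top C_{t+1}B_t/\sigma^2-I$.

When considering the opening of layer $t$, we write $B,V,o,h,U$ for the objects with index $t$, and $J,C,\Sigma,y$ for those with index $t+1$. We may generate $y$ as

$$y=y^0+y',\qquad y^0\sim N(0,C),\qquad y'=CB(B^\top CB)^{-1}(o-B^\top y^0).$$

By (3) and (11), $d\|y'\|^2$ is at most $32\lambda_t$ plus a chi-squared variable with $K$ degrees of freedom. Also $\operatorname{Var}\|y^0\|^2\le1/d$. So, if $\lambda_t\le P^{15}$, then outside a negligible event

$$\|y'\|+\big|\|y\|^2-1\big|=O\big((\sqrt{\lambda_t}+P)/\sqrt d\big).\tag{12}$$

Fix a round with window $\{t_0,\dots,t_1-1\}$. Let $\mathcal G$ be generated by all the $B_t$ and the record before this round. The next lemma shows that information from earlier rounds decays along the window.

**Lemma 4.4:** *For $1\le i\le t_1-t_0$,*

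$$M\,\mathbb E_0[h_{t_0+i}h_{t_0+i}^\top\mid\mathcal G]\preceq(2+2^{-i}\lambda_{t_0})I.$$

***Proof:*** Consider a layer $t$ of the window and a fixed unit vector $v$. Put $u=(B^\top CB)^{-1}B^\top C\Sigma v$. Given $J$ and $o$, the variable $\langle v,h_{t+1}\rangle$ has mean $\langle u,o\rangle$ and variance at most $v^\top Cv$.

Since $B^\top C\Sigma v=\sum_\nu\eta_\nu B_\nu^\top v_\nu$, relations (3) and (11) give

$$\mathbb E_J\|u\|^2\le\frac4{\sigma^4}\cdot\frac{2d\sigma^2}{wmd^2}=\frac{128}w\le\frac12.$$

Given $\mathcal G$, the set $J$ is independent of $o$. Therefore

$$\big\|\mathbb E_0[h_{t+1}h_{t+1}^\top\mid\mathcal G]\big\|\le\frac1M+\frac12\big\|\mathbb E_0[o_to_t^\top\mid\mathcal G]\big\|.$$

For $t=t_0$ the last norm is $\lambda_{t_0}/M$. For $t>t_0$ it is at most $\|\mathbb E_0[h_th_t^\top\mid\mathcal G]\|$, because the contributing probes are orthonormal and $\mathcal G$-measurable. Induction completes the proof. □

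To treat the current round, define the subspace

$$Y_{t+1}=X_{t+1}^-+G_{t+1}\operatorname{range}B_t+\operatorname{span}\{p_{t+1}^j:j\le\ell\}.$$

It is $\mathcal G$-measurable and has dimension at most $3K$.

**Lemma 4.5:** *Let $t$ be in the window. Condition on $\mathcal G$ and on the record just before layer $t$ is opened. Suppose $\lambda_t\le P^2$ and $\frac12\le\|h_t\|^2\le2$. There is a random variable $\Xi\ge0$ with $\mathbb E_0\sqrt\Xi\le\frac12$ such that, outside a negligible event,*

$$\omega_{t+1}\le\Xi\,\omega_t+\|\Pi_{Y_{t+1}}h_{t+1}\|+O(P^4/\sqrt d).$$

***Proof:*** By the choice of probes, $X_t\subseteq\operatorname{range}V+\mathbb Rv$, where $v$ is zero or a unit vector in $X_t$ orthogonal to $V$. Put $A=\Pi^\perp_{Y_{t+1}}G_{t+1}$. Then

$$AB=0,\qquad X_{t+1}\subseteq Y_{t+1}\oplus\mathbb R\,AUv.$$

If $v=0$ or $A=0$, take $\Xi=0$. Otherwise rescale $A$ so that $\|A\|_F^2=M$. It remains to bound $|\langle\Sigma y,AUv\rangle|/\|AUv\|$.

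Let $\tilde h=h-Vo$ and write $v=\theta\tilde h+v'$, with $v'$ orthogonal to $V$ and $h$. Put $\alpha=\theta\|h\|^2$ and $\beta=\|v'\|$. Since $\theta=\langle v,h\rangle/\|\tilde h\|^2$ and $\theta^2\|\tilde h\|^2+\beta^2=1$,

$$|\alpha|\le2\omega_t,\qquad\alpha^2+\beta^2\ge\tfrac12.$$

We have $U\tilde h=\|h\|^2y/\|y\|^2-Bo$. Also $Uv'=\beta\Pi_y^\perp g$ for an independent $g\sim N(0,\sigma^2I)$. Consequently,

$$AUv=\frac{\alpha-\beta\langle y,g\rangle}{\|y\|^2}Ay+\beta Ag.\tag{13}$$

Given $J$, the vectors $Ay^0$ and $A^\top\Sigma y^0$ have expected squared norm at most $m$. The variable $\langle\Sigma y^0,Ay^0\rangle$ has mean $\tau=\operatorname{tr}(C\Sigma A)$ and variance at most $m/d$. Using Chebyshev's inequality, (12) and $\|A\|\le\sqrt M$, we obtain, outside a negligible event,

$$\|Ay\|+\|A^\top\Sigma y\|=O(P^2),\qquad\langle y,g\rangle=O(P/\sqrt d),$$

$$\langle\Sigma y,Ay\rangle=\tau+O(P^3/\sqrt d),\qquad\langle\Sigma y,Ag\rangle=O(P^3/\sqrt d).$$

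With $D=\|A(\alpha y+\beta g)\|$, equation (13) now gives

$$\langle\Sigma y,AUv\rangle=\alpha\tau+O(P^3/\sqrt d),\qquad\|AUv\|=D+O(P^3/\sqrt d).\tag{14}$$

For any $z$, the variance of $\langle z,y\rangle$ given $J$ is $\min_c(z-Bc)^\top C(z-Bc)\ge\|\Pi_B^\perp z\|^2/(2M)$, where $\Pi_B^\perp$ projects off the range of $B$. As $AB=0$, the Gaussian vector $A(\alpha y+\beta g)$ has covariance of trace at least $1/32$. Whatever its mean,

$$\mathbb E_0[\exp(-uD^2)\mid J]\le(1+u/16)^{-1/2}\qquad(u>0).$$

Taking $u=\zeta^{-2}$ gives $\mathbb P_0(D\le\zeta\mid J)\le11\zeta$. Thus $D<1/P$ is negligible, and $\mathbb E_0[D^{-1/2}\mid J]\le12$.

By (14), the asserted inequality holds with $\Xi=4|\tau|/D$. Finally, (3) gives

$$\mathbb E_J\tau^2\le\frac1{wmd^2}\sum_\nu(\operatorname{tr}A_{\nu\nu})^2\le\frac1w.$$

Hence $\mathbb E_0\sqrt\Xi\le24w^{-1/4}$, and we fix $w=48^4$. □

**Lemma 4.6:** *If $2kR\le T-1$, then with $\mathbb P$-probability $1-o(1)$ we have $\|\Pi_{X_T}h_T\|\le P^6/\sqrt d$ after round $R$.*

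***Proof:*** We first argue under $\mathbb P_0$, by induction on the windows. The hypothesis is $\lambda_{t_0}\le P^{13}$. It holds initially because $\lambda_1=0$. We discard the negligible event $|\|y_1\|^2-1|>1/2$.

For $t_0<t\le t_1$, Lemma 4.4 and Markov's inequality show that, outside a negligible event for each $t$,

$$M\|\Pi_{Y_t}h_t\|^2\le\begin{cases}P^{15},&t<t_0+k,\\P^2,&t\ge t_0+k.\end{cases}$$

For $t<t_1$ these are also bounds on $\lambda_t$. Therefore (12) applies throughout the window, and Lemma 4.5 applies for $t\ge t_0+k$.

Let $\phi_t$ be the expectation of $\sqrt{\omega_t}$ times the indicator that no exceptional event has occurred by the time $h_t$ is revealed. Then $\phi_{t_0+k}\le2$, and

$$\phi_{t+1}\le\tfrac12\phi_t+O(P^2d^{-1/4})\qquad(t_0+k\le t<t_1).$$

There are at least $k$ such steps, so $\phi_{t_1}=O(P^2d^{-1/4})$. Outside another negligible event, $\omega_{t_1}\le P^6/\sqrt d$. If $t_1<T$, then $\lambda_{t_1}=M\omega_{t_1}^2\le P^{13}$, which continues the induction. If $t_1=T$, this is the desired bound. We have discarded total probability $O(T/P)=o(1)$.

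On the remaining event we estimate $Z_t$. Put $\theta=\|o_t\|^2/\|h_t\|^2=O(P^{15}/d)$. By (11), the logarithm of the first factor is

$$-\frac M2\log(1-\theta)-\frac{M\theta}{2(1-\theta)}\big(1+O(P^2/\sqrt d)\big)=O(P^{17}/\sqrt d).$$

By (11) and (12), both covariances in the second factor are within relative error $O(P^8/\sqrt d)$ of $\sigma^2I$. Its logarithm is therefore $O((K+\lambda_t)P^8/\sqrt d)=O(P^{-2})$.

Thus $\prod_tZ_t=1+o(1)$ on an event of $\mathbb P_0$-probability $1-o(1)$. By Lemma 4.3, this event also has $\mathbb P$-probability $1-o(1)$. □

We turn to Algorithm 1, where $C$ again denotes the constant of Section 3.2.

**Lemma 4.7:** *The zero $p^*$ of $\Psi$ has $\|p^*_\nu\|<1$ for all $\nu$. Its pair (7) is feasible and has $\langle x,s\rangle\le0.6\varepsilon$.*

***Proof:*** The pair satisfies $\bar s=\bar A\bar x+\bar q$. Put $\pi=\max_\nu\|p^*_\nu\|$. Monotonicity, applied to this pair and $(x^\circ,s^\circ)$, gives

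$$\sum_\nu\|\bar x_\nu\|\big(\|p^*_\nu\|-\tfrac12\big)\le\pi+\tfrac12.$$

Over the blocks with $\|p_\nu^*\|^2\le1-2\varepsilon'$, the norms $\|\bar x_\nu\|$ sum to at most $\varepsilon/8$. In every other block, $\|p_\nu^*\|-\frac12\ge\frac14$.

If $\pi\ge1$, a maximizing block contributes at least $12\pi$ to the left side, which is impossible. So $\pi<1$, and over the other blocks the norms $\|\bar x_\nu\|$ sum to at most $8$. It follows that

$$\langle x,s\rangle=\sum_\nu\|\bar x_\nu\|(1-\|p_\nu^*\|)\le\varepsilon/8+16\varepsilon'\le0.6\varepsilon.\qquad\square$$

**Lemma 4.8:** *Let $c$, $\|z\|$ and $\|\hat p\|$ be at most $\exp(O(1/\mu))$. From the guess $\hat p$, the point $p^\sharp=\mathcal R(c,z)$ can be computed to accuracy $\exp(-C/\mu)$ with $\mu^{-O(1)}(1+\|\hat p-p^\sharp\|)$ Newton systems.*

***Proof:*** On block $\nu$, the Jacobian $\Gamma'$ is symmetric and at least $\psi(\|p_\nu\|^2)I$. Its derivative has norm $O(\psi(\|p_\nu\|^2)/\mu^2)$, and $\log\psi(\|p_\nu\|^2)$ is $O(1/\mu)$-Lipschitz.

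Let $H=\Gamma'(\hat p)+cI$, and let $\delta$ be a sufficiently small constant multiple of $\mu^2$. On the Euclidean ball of radius $\delta$ about $\hat p$,

$$\big\|H^{-1/2}(\Gamma'(p)-\Gamma'(\hat p))H^{-1/2}\big\|\le\tfrac12.$$

Suppose first that $p^\sharp$ lies in this ball. Given $p$, let $\tilde p$ be its projection onto the ball in the $H$-norm, and solve

$$\bar A^{-1}(p^++\bar q)+Hp^+=cz+\Gamma'(\hat p)\tilde p-\Gamma(\tilde p).$$

This is one system (2), since $H$ is block diagonal. By monotonicity of $\bar A^{-1}$, the map $p\mapsto p^+$ contracts the $H$-norm by a factor $1/2$. It fixes $p^\sharp$, so $O(1/\mu)$ systems suffice.

Now suppose $\|\hat p-p^\sharp\|\le\Delta$, where $\Delta\ge\delta$. Let $p_\tau$ be the zero of $\Psi(p)+c(p-z)+\tau(p-\hat p)$. Monotonicity gives

$$\|p_\tau-\hat p\|\le\Delta,\qquad\|p_\tau-p_{\tau'}\|\le(1-\tau'/\tau)\Delta\quad(0\le\tau'<\tau).$$

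For a suitable $\tau=\exp(O(1/\mu))$, the point $p_\tau$ is within $\delta/2$ of $\hat p$. For a suitable $\tau=\exp(-O(1/\mu))$, it is within $\delta/2$ of $p^\sharp$. Move between these values by factors $1-\delta/(2\Delta)$, applying the first case each time, and finish with $\tau=0$. This takes $O(\Delta/(\delta\mu^2))$ systems.

Finally, try $\Delta=\delta,2\delta,\dots$ and test the residual after each trial. Evaluating the residual takes one system. It determines the error up to a factor $\exp(O(1/\mu))$, so a constant-factor increase in the inner iteration counts makes the test conclusive. □

### 4.1. Iteration bounds

**Theorem 4.9:** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge C_0$ be even, let $\ell\ge1$, and suppose*

$$1\le R\le\frac{c_0\,r^{1/3}}{\log(r\ell)}.$$

*There is a dimension $d\le(r\ell)^{C_0}$ such that, for every randomized Newton method of width $\ell$ with at most $R$ rounds, there is a ball problem of rank $r$ with cones of dimension $d+1$ on which the method returns a $\frac13$-solution with probability at most $1/10$.*

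***Proof:*** Take the largest $T$ for which (6) gives $2Tm\le r$. Then $T=\Omega(r^{1/3})$ and $k=O(\log(r\ell))$. Fill up the rank with uncoupled cones having $\bar A=(\xi/\rho)I$ and $\bar q=0$. These do not affect Lemmas 4.1 and 4.2.

Fix the method's random variables. Given $y_1$, the input $\bar q$ is computed by one sweep with $G_t=-I$ and $p=f^0$. Lemma 4.2 simulates the method's rounds. Append a final sweep with $G_t=0$ and $p_T=z$, where $z$ is formed from the output as in Lemma 4.1.

For sufficiently small $c_0$ we have $2k(R+2)\le T-1$. By Lemma 4.6, with probability $1-o(1)$,

$$|\langle z,h_T\rangle|\le P^{-19}\|z\|.$$

Condition the instance on the event of Lemma 4.1. The output is then a $\frac13$-solution with probability $o(1)$, uniformly in the method. Averaging over its random variables gives a fixed instance with the required property. □

**Theorem 4.10:** *For every ball problem, in any dimension, and every $0<\varepsilon\le1/3$, Algorithm 1 is a deterministic Newton method of width one that returns an $\varepsilon$-solution in $r^{1/3}(\varepsilon^{-1}\log r)^{O(1)}$ rounds.*

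***Proof:*** Consider Step 2 with exact zeros and $z_0=\mathcal R(\vartheta,0)$. Monotonicity and Lemma 4.7 give $\|z_0\|\le\|p^*\|\le\sqrt N$.

The map $z_i\mapsto z_{i+1}$ is a resolvent of $\Psi+\frac\vartheta2I$. It contracts by the factor $(1+1/(2\Theta))^{-1}$ towards $\mathcal R(\vartheta/2,0)$. Put $\Delta_i=z_{i+1}-z_i$. Since $\Psi(z_0)=-\vartheta z_0$, we have $\|\Delta_0\|\le\sqrt N/(2\Theta)$.

Resolvents are firmly nonexpansive [19], so

$$\|\Delta_i\|^2+\|\Delta_i-\Delta_{i-1}\|^2\le\|\Delta_{i-1}\|^2\qquad(i\ge1).$$

The errors of the guesses are $\Delta_i-\Delta_{i-1}$, and their squared norms therefore sum to at most $N/\Theta^2$. By Lemma 4.8, Step 2 costs

$$\mu^{-O(1)}(\Theta+N/\Theta^2)=\mu^{-O(1)}N^{1/3}$$

systems. It is executed $O(1/\mu)$ times.

By nonexpansiveness, the errors from approximate zeros and from truncating Step 2 accumulate at most additively. For large $C$, their total and the final distance to $p^*$ are at most $\exp(-C/(2\mu))$. These errors do not change the cost bound. The gap and residual of (7) are $\exp(O(1/\mu))$-Lipschitz on the product of unit balls, so Lemma 4.7 completes the proof. □

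For fixed $\varepsilon\le1/3$ and width polynomial in $r$, the two theorems determine the number of rounds needed for ball problems of unrestricted dimension: it is $r^{1/3}$ up to powers of $\log r$, with or without randomization.

**Corollary 4.11:** *Consider a Newton method for the Cartesian $P_*(\kappa)$-SCLCP with $O(1)$ rounds per iteration and width $r^{O(1)}$. Suppose that, from any multiple of $(e,e)$ dominating a solution, it reduces the gap and the residual by a factor $\varepsilon$ within $f(\kappa)r^\alpha(\log(r/\varepsilon))^{O(1)}$ iterations, with probability at least $1/2$. Then $\alpha\ge1/3$.*

***Proof:*** For a solution of a ball problem, monotonicity gives $\langle x^*,s^\circ\rangle\le\langle x^\circ,s^\circ\rangle\le3/2$. By (1), the pair $(6e,6e)$ dominates the solution. Its gap and residual are $O(r)$, so relative accuracy $\varepsilon=c/r$, for a small constant $c$, yields a $\frac13$-solution. Apply Theorem 4.9 with $\kappa=0$. □

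**Corollary 4.12:** *For arbitrarily large $n$, every randomized Newton method over $\mathbb R^n_+$ whose width and number of rounds are at most $n^{1/400}$ fails, with probability at least $9/10$, to find a $\frac13$-solution of some monotone LCP. This LCP has $\|\mathcal A\|\le n$ and a feasible pair with $\|x^\circ\|_1\le1$ and $s^\circ\ge\frac12\mathbf 1$.*

***Proof:*** Use (5) with

$$m=T^3,\qquad\ell=T,\qquad\xi=2T\sqrt{wd},\qquad\rho=8\sqrt{(\log M)/M}.$$

Then $\xi\rho=o(1)$. Define an LCP of order $n=2TM=2T^{304}$ by

$$\bar x=x^+-x^-,\qquad s^\pm=\mathbf 1\pm(\bar A\bar x+\bar q).$$

With probability $1-o(1)$, all coordinates of the $y_t$ outside $J_t$ have absolute value at most $3\sqrt{(\log M)/M}$. Splitting the vector $\bar x^\circ$ of Lemma 4.1 into positive and negative parts gives the stated feasible pair, with gap at most one.

Monotonicity, the norm bound and the conclusion of Lemma 4.1 follow as before, with $\bar s=(s^+-s^-)/2$. The proof of Lemma 4.2 also applies, because the matrix is again a known layer-diagonal matrix plus a strictly lower triangular one, and its unknown part acts only through $b=Sa$. Lemma 4.6 now gives a lower bound of $\Omega(T/\log T)$ rounds, as in Theorem 4.9. □

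## 5. Concluding remarks

We have shown that no choice of scalings, predictor directions or randomization removes the polynomial dependence on the rank from Newton methods over second-order cones. For ball problems at fixed accuracy, the optimal exponent is $1/3$. For general second-order cone complementarity problems at high accuracy, our results do not close the gap to the exponent $1/2$ of short-step methods. We have not optimized the dimension in Theorem 4.9 or the exponent in Corollary 4.12, and we do not address the dependence on $\kappa$.

The lower bounds concern access through (2). They do not apply to algorithms that read the entries of $\mathcal A$ or use its adjoint. The hard transformations are nonsymmetric, and we make no corresponding claim for the narrower class of second-order cone programs.
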